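# A Homogeneous and Self-Dual Algorithm for Linear Programming Whose Iterates Are Powers of Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Ye gave a homogeneous and self-dual (HSD) algorithm for linear programming whose Newton system contains no residuals. We ask how many significant digits the iterates of such a method need, and show that a randomized variant needs none. Every coordinate of every iterate is a power of two, and no more accurate copy is kept. For $n$ variables, integer data of length $L$ and a constraint matrix of full row rank, the exponents reveal the optimal partition with probability at least $1-2^{-L}$ after $O(\sqrt nL)$ iterations. An iteration solves $3/2$ Newton systems on average. With $3$ systems on average, the nonzero entries of the right hand sides and directions can be signed powers of two as well. A second run on an auxiliary problem, followed by Gaussian elimination, gives an exact strictly complementary solution within the same expected iteration bound. The precision used inside the linear solver is not restricted.

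**Key words:** Linear programming, homogeneous and self-dual model, interior-point algorithm, stochastic rounding

## 1 Introduction

We study the pair of linear programs

$$
(LP)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (LD)\quad \max\{b^Ty:\ A^Ty+z=c,\ z\ge0\}.
$$

Throughout, $A\in R^{m\times n}$ has rank $m$, and the data are integers of total bit length $L\ge n$. The HSD approach of Ye et al. [17], as simplified by Xu et al. [15], replaces the pair by the equations

$$
(HLF)\qquad Ax-b\tau=0,\qquad -A^Ty+c\tau-z=0,\qquad b^Ty-c^Tx-\kappa=0, \tag{1}
$$

to be solved with $x,\tau,z,\kappa\ge0$.

There is always a *strictly complementary* solution, one with $x+z>0$ and $\tau+\kappa>0$. All such solutions have the same support $J$, called the *optimal partition*. It contains exactly one variable from each pair $(x_j,z_j)$ and from $(\tau,\kappa)$. If (LP) has an optimal solution, then $\tau>0$, and division by $\tau$ solves (LP) and (LD). Otherwise $\kappa>0$, and the solution certifies that one of them is infeasible [17].

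From now on we append $\tau$ to $x$ and $\kappa$ to $z$, and write $N=n+1$ and $w=(x,z)\in R^{2N}$. Let $S$ be the subspace of those $w$ that satisfy (1) for some $y$, with no sign conditions. As usual $X=diag(x)$, $Z=diag(z)$, $\mu=x^Tz/N$, $e$ is the vector of ones, and $\|\cdot\|$ is the 2-norm.

Following an idea of de Ghellinck and Vial [5], Xu and Ye [16] showed that the residuals of (1) can be left out of the Newton system. What remains is

$$
d=(d_x,d_z)\in S,\qquad Zd_x+Xd_z=f, \tag{2}
$$

with $f=\gamma\mu e-Xz$ and $\gamma>1$. They obtain an $O(\sqrt nL)$ iteration bound and point out the saving in computation.

Their observation raises another question. Near a solution, the residuals are determined by the low-order digits of the iterate, and (2) never looks at the residuals. How many digits of the iterate does the algorithm need to keep?

Existing analyses keep many. Classical methods work with $O(L)$ bits [8, 14]. Cucker and Peña [3] let the precision depend on a condition number. Ghadiri et al. [6] and Liu et al. [9] use a number of bits that grows with the logarithms of a condition number and of the inverse accuracy.

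Coarse copies of the iterate have long been used in the Newton matrix [8], and Cohen et al. [2] also sample the right hand side. In both cases an accurate iterate is maintained behind the coarse one. Rescaling algorithms [1, 10] multiply coordinates by two, as we do. However, each rescaling is preceded by an inner procedure with up to polynomially many projections and a real-valued iterate of its own.

In section 2 we give a short argument that $\frac12\log_2N+5$ bits after the leading one suffice under any rounding. For the step used there, this is sharp up to an additive constant. Our main result, in section 3, is that randomization removes these bits altogether. The iterate is $x_j=2^{u_j}$, $z_j=2^{-u_j}$ with $u\in\mathbb Z^N$, and each $u_j$ moves by at most one per iteration. There is no line search and no centering step, and the expected number of Newton systems is still $O(\sqrt nL)$. In section 4 we remove the digits from the directions too. To our knowledge, no earlier method achieves this bound with a number of significant digits independent of $n$.

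Several ingredients are borrowed. Permenter [11] keeps iterates exactly centered by updating their logarithms. A fixed-point equation for the next central point is used in [13]. Unbiased rounding to powers of two appears in [7]. Summing a series by stopping at a random term goes back to von Neumann and Ulam [4]; see also [12]. The new idea is to feed the expected loss from rounding back into (2) as the next right hand side, so that all losses cancel in a telescoping sum.

## 2 Rounded HSD algorithms

Every $d\in S$ satisfies $d_x^Td_z=0$, as one sees by substituting (1). Hence

$$
d_x^Ts_z+d_z^Ts_x=0\qquad\text{for all } d,s\in S. \tag{3}
$$

Since $A$ has full row rank, $\dim S=N$.

**Lemma 1.** *For $w>0$, system (2) has a unique solution for every $f$. If $Xz=e$, the linear map*

$$Q:\ f\mapsto Zd_x-Xd_z$$

*is orthogonal.*

**Proof.** The vectors $(XZ)^{-1/2}Zd_x$ and $(XZ)^{-1/2}Xd_z$ are orthogonal, and their sum is $(XZ)^{-1/2}f$. Thus $f=0$ forces $d=0$, and $\dim S=N$ gives unique solvability. The sum and the difference of two orthogonal vectors have the same norm. So $\|Qf\|=\|f\|$ when $XZ=I$. Q.E.D.

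Let $G$ be the coefficient matrix of (1), and let $D\ge1$ be its largest absolute subdeterminant. Let $\Delta_A\ge1$ be the same quantity for $A$, and let $U=\max\{1,\|b\|_\infty,\|c\|_\infty\}$.

**Lemma 2.** *We have $D\le(m+N)^2U^2\Delta_A^2$, so $\log D=O(L)$. There is a strictly complementary solution $s^*\in S$ whose nonzero entries are at least $1$ and sum to at most $N^2D$.*

**Proof.** Delete the last row and the $\tau$ column of $G$. Apart from a zero column, the rest is block diagonal up to permutation, with blocks $A$ and $(-A^T,-I)$. Its subdeterminants are therefore at most $\Delta_A^2$. Laplace expansion along the deleted row and column gives the first claim.

The cone of solutions $(y,w)$ of (HLF) is pointed. For each index in $J$, choose an extreme ray that is positive there. By Cramer's rule, the ray contains a nonzero integer vector with entries at most $D$ in absolute value. The $w$ parts of these $N$ vectors are supported in $J$, and their sum is the required $s^*$. Q.E.D.

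For $s\in S$ with $s\ge0$, define

$$\Phi_s(w)=s_x^Tz+s_z^Tx.$$

This function is standard in the analysis of HSD methods [17]. By (3), it does not change when an element of $S$ is added to $w$. Its coefficients are nonnegative, so a small relative error in $w$ causes only a small relative error in $\Phi_s(w)$, however small the residuals are. This settles the case of deterministic rounding.

**Proposition 3.** *Let $\gamma=1+1/(4\sqrt N)$ and $\nu=1/(32\sqrt N)$. Start from $w=e$. In each iteration solve (2) with $f=\gamma\mu e-Xz$, and replace $w$ by any vector that agrees with $w+d$ to relative error $\nu$ in each entry. After $O(\sqrt nL)$ iterations, the larger variable of each pair belongs to $J$.*

**Proof.** We show that $w>0$ and $\|Xz-\mu e\|\le\mu/4$ are preserved. They imply $\|f\|^2\le\mu^2/8$. Writing $\circ$ for the entrywise product, the orthogonality in Lemma 1 gives

$$\|d_x\circ d_z\|\le\frac{\|f\|^2}{2\min_jx_jz_j}\le\frac{\mu}{12}.$$

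At $w+td$ the products are $(1-t)Xz+t\gamma\mu e+t^2d_x\circ d_z$. They are positive for $0\le t\le1$, so $w+d>0$. At $t=1$ their mean is $\gamma\mu$, and each is at most $\frac{13}{12}\gamma\mu$.

Rounding changes each product by a relative amount of at most $3\nu$. The rounded product vector is thus within $(\frac1{12}+\frac{13}{128})\gamma\mu<0.19\gamma\mu$ of $\gamma\mu e$. Its mean is $\mu^+\ge(1-\nu)^2\gamma\mu>0.93\gamma\mu$. So the invariant is preserved.

Moreover, $\Phi_{s^*}/\sqrt\mu$ is multiplied by at most

$$\frac{1+\nu}{(1-\nu)\sqrt\gamma}\le\exp\Big(-\frac1{30\sqrt N}\Big).$$

It starts at a value of at most $N^2D$. Every variable outside $J$ is at most $\Phi_{s^*}$, and every product is at least $3\mu/4$. The claim therefore holds once $\Phi_{s^*}^2<3\mu/4$. Q.E.D.

Up to a scalar factor, $w+d$ is the residual-free update of [16] with step size $1/\gamma$. By Proposition 3, $\frac12\log_2N+5$ bits after the leading one are enough for it. They cannot be reduced much. If $Ae=0$, $b=0$ and $c=0$, the first step leads to $(\gamma e,e)$. Rounding to nearest with at most $\frac12\log_2N$ bits returns the starting point.

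We now turn to iterates with no such bits. Fix a base $B>1$ and associate with $u\in\mathbb Z^N$ the point

$$x_j=B^{u_j},\qquad z_j=B^{-u_j}.$$

Then $Xz=e$, so Lemma 1 applies. Choose $K\ge1$, $\delta\ge0$ and $\alpha>0$ with

$$
\rho:=K\,\frac{B-1}{B+1}<1,\qquad \delta<1-\rho,\qquad \alpha\le\frac1{K\sqrt N}. \tag{4}
$$

A *solver* is a procedure that, given $u$ and $f$, returns a possibly random vector $g$ with

$$
\|g\|\le K\|f\|,\qquad \|E\,g-Qf\|_\infty\le\delta\alpha. \tag{5}
$$

The expectation is conditional on everything before the call. Solving (2) exactly gives a solver with $K=1$ and $\delta=0$, and then (4) allows every base $B$.

**Generic lattice HSD algorithm**

Choose $u^0\in\mathbb Z^N$, for instance $u^0=0$. For $k=0,1,2,\ldots$ do the following, with all solver calls made at $u^k$.

1. Set $f=\alpha e$, and call the solver to obtain $g$.
2. Toss an independent coin. With probability $\rho$, set $f=|g|/K$, call the solver to obtain a new $g$, and repeat Step 2. Otherwise go to Step 3.
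3. Draw $\xi$ uniformly from $[0,1)$, and set
$$u_j^{k+1}=\begin{cases}u_j^k+\operatorname{sign}(g_j)&\text{if }|g_j|>\xi,\\ u_j^k&\text{otherwise.}\end{cases}$$

Here $|g|$ is the entrywise absolute value. Step 1 solves the system of Xu and Ye with $\gamma=1+\alpha$. Only $u^k$ is carried from one iteration to the next.

By (5), $\|f\|$ never increases within an iteration. Hence $\|g\|\le K\alpha\sqrt N\le1$, and $u_j$ moves with probability exactly $|g_j|$. In expectation, an iteration makes $1/(1-\rho)$ solver calls and changes at most $\sqrt N$ exponents.

## 3 $O(\sqrt nL)$-iteration lattice algorithms

Let $w^k$ be the point associated with $u^k$, and put

$$h=\frac{B-B^{-1}}2,\qquad \sigma=h\alpha(1-\rho-\delta).$$

**Theorem 4.** *Assume (4) and (5). For every $s\in S$ with $s\ge0$, conditionally on the first $k$ iterations,*

$$E\,\Phi_s(w^{k+1})\le(1-\sigma)\,\Phi_s(w^k).$$

*Equality holds if $\delta=0$.*

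**Proof.** Write $w=w^k$, $\Phi=\Phi_s(w)$ and $p=Zs_x+Xs_z$. Then $p\ge0$ and $e^Tp=\Phi$. The vector $s$ itself solves (2) with right hand side $p$, so

$$Qp=Zs_x-Xs_z,\qquad \|Qp\|_1\le\Phi.$$

First fix the vector $g$ that reaches Step 3. Let $v=u^{k+1}-u^k$ and $\lambda=(B-1)/(B+1)$. From $h(1+\lambda)=B-1$ and $h(1-\lambda)=1-B^{-1}$ we get, for either sign of $g_j$,

$$E[B^{\pm v_j}\mid g]=1+h(\lambda|g_j|\pm g_j).$$

Since $\Phi_s(w^{k+1})=\sum_j\big[(Zs_x)_jB^{-v_j}+(Xs_z)_jB^{v_j}\big]$, it follows that

$$
E[\Phi_s(w^{k+1})\mid g]-\Phi=h\big(\lambda\,p^T|g|-(Qp)^Tg\big). \tag{6}
$$

The first term on the right is the loss from rounding, and the second is the gain from the Newton direction.

Now imagine that Step 2 is continued forever. It produces $f^0=\alpha e$, solver outputs $g^i$ for the inputs $f^i$, and $f^{i+1}=|g^i|/K$. The algorithm uses $g^I$, where $I$ is independent of this sequence and $P(I=i)=(1-\rho)\rho^i$.

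Let $F_i=E\,p^Tf^i$. These numbers are bounded, and $F_0=\alpha\Phi$. Since $\rho=\lambda K$, the expected loss at level $i$ is

$$\lambda\,E\,p^T|g^i|=\rho F_{i+1}.$$

By (5) and the orthogonality of $Q$, the expected gain at level $i$ is

$$E\,(Qp)^Tg^i\ \ge\ E\,(Qp)^TQf^i-\delta\alpha\|Qp\|_1\ \ge\ F_i-\delta\alpha\Phi.$$

Averaging (6) over $I$ gives a telescoping sum:

$$
\begin{aligned}
E\,\Phi_s(w^{k+1})-\Phi
&\le h(1-\rho)\sum_{i\ge0}\big(\rho^{i+1}F_{i+1}-\rho^iF_i\big)+h\delta\alpha\Phi\\
&=-h(1-\rho)F_0+h\delta\alpha\Phi\\
&=-\sigma\Phi .
\end{aligned}
$$

For $\delta=0$, all these inequalities are equalities. Q.E.D.

Theorem 4 is false without Step 2. Take $B=2$, $b=0$, $c=0$ and the single row $A=(t,-t,1,\ldots,1)$ with $t^2$ ones. At $u=0$, the first two entries of $Qe$ are $1\mp2t/3$. Let $s$ be the solution with $x_1=x_2=1$ and all other entries zero. With $g=\alpha Qe$ and $t\ge5$, the right hand side of (6) equals $h\alpha(4t/9-2)>0$.

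**Corollary 5.** *Let $0<\varepsilon<1$ and let $T$ be an integer with*

$$T\ge\sigma^{-1}\ln\big(N^2D\,B^{\|u^0\|_\infty}/\varepsilon\big).$$

*With probability at least $1-\varepsilon$, the following holds for all $k\ge T$ and all $j$: $u_j^k>0$ if $x_j$ belongs to $J$, and $u_j^k<0$ if $z_j$ belongs to $J$.*

**Proof.** By Theorem 4, $\Phi_{s^*}(w^k)$ is a nonnegative supermartingale. By Lemma 2, its expectation at time $T$ is at most $(1-\sigma)^TN^2DB^{\|u^0\|_\infty}\le\varepsilon$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\varepsilon$, it stays below $1$ from time $T$ on. In that event every variable outside $J$ is less than $1$. Q.E.D.

For the exact solver with $\alpha=1/\sqrt N$, we have

$$\sigma=\frac{B-1}{B\sqrt N},\qquad \frac1{1-\rho}=\frac{B+1}2 .$$

With $B=2$, an iteration therefore multiplies $\Phi_s$ by exactly $1-1/(2\sqrt N)$ in expectation, and it solves $3/2$ systems on average. From $u^0=0$, the partition is found with probability at least $1-2^{-L}$ in $O(\sqrt nL)$ iterations. This iteration bound holds uniformly for all $B\ge2$. A coarser grid only increases the number of right hand sides per iteration.

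The partition tells us whether (LP) has an optimal solution. The iterates themselves need not come close to satisfying (1), so the solution has to be recovered separately. We do this with a second run and the standard device of a random objective.

**Theorem 6.** *Fix $B=2$ and constants $1\le K<3$ and $0\le\delta<1-K/3$. Suppose that a solver satisfying (5), with $1/2\le K\alpha\sqrt N\le1$, is available for each problem to which the generic algorithm is applied. Then a randomized algorithm finds an exact strictly complementary solution of (HLF) with an expected number $O(\sqrt nL)$ of solver calls and $O(1)$ Gaussian eliminations.*

*All solver calls are made by the generic algorithm, applied to (LP) or to an auxiliary problem with at most $3N$ variables. All exponents have $O(\log L)$ bits.*

**Proof.** We describe one round. Run the generic algorithm from $u^0=0$ for the $O(\sqrt nL)$ iterations that Corollary 5 requires with $\varepsilon=1/8$. Read a candidate partition $\hat J$ from the signs, breaking ties arbitrarily.

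Let $G_y$ and $G_{\hat J}$ be the columns of $G$ that belong to $y$ and to $\hat J$. Draw $\pi$ uniformly from $\{1,\ldots,2^{N+2}\}^N$, and form

$$
\min\ \pi^Tv\quad\text{subject to}\quad G_{\hat J}\,v+G_y(y^+-y^-)=-G_{\hat J}\,e,\qquad v,y^+,y^-\ge0. \tag{7}
$$

If the equations are inconsistent, the round fails. Otherwise delete redundant rows.

Problem (7) has $N+2m\le3N$ variables. The subdeterminants of its constraint matrix are at most $D$. Its right hand side and cost entries are at most $\max\{ND,2^{N+2}\}$ in absolute value. By the first inequality of Lemma 2, its own parameter $D'$ satisfies $\log D'=O(L)$.

Run the generic algorithm on (7) for $O(\sqrt nL)$ iterations, again with $\varepsilon=1/8$. Set to zero the variables of (7) that lie outside the resulting partition, and take any solution of the remaining equations. Let $y=y^+-y^-$, and let $w$ equal $e+v$ on $\hat J$ and zero elsewhere. If these equations are solvable and $v\ge0$, then $(y,w)$ is a strictly complementary solution of (HLF), and we stop. Otherwise we start a new round.

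It remains to show that a round succeeds with probability at least $1/2$. Suppose $\hat J=J$. Then (7) is feasible by Lemma 2, and its feasible vectors $v$ form a polyhedron $P\subset R^N_+$. Since $\pi>0$, the optimal $v$ form a nonempty bounded face of $P$.

If this face is not a single point, then $\pi^Tv$ is constant on an edge of $P$. A face of $P$ is determined by the coordinates that vanish on it, so there are at most $2^N$ edges. On a given edge, $\pi^Tv$ is constant with probability at most $2^{-N-2}$. Hence, with probability at least $1-\frac18-\frac14-\frac18=\frac12$, both partitions are correct and the optimal $v^*$ is unique.

In this event, let $\zeta^*$ be the primal part of a strictly complementary optimal pair of (7). Let $\zeta$ be the computed solution of the equations. Its support lies in that of $\zeta^*$. For small $t>0$, the point $\zeta^*+t(\zeta-\zeta^*)$ is feasible, and it is optimal by complementary slackness. Its $v$ part is therefore $v^*$. So the $v$ part of $\zeta$ is $v^*\ge0$, and the round succeeds.

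The expected number of rounds is at most two. In each run, $|u_j^k|\le k=O(\sqrt nL)$. Q.E.D.

## 4 An HSD algorithm without significant digits

We now choose the solver so that the directions have no significant digits either. Let $B=K=2$ and $\delta=1/6$, so that $\rho=2/3$. Let $\alpha$ be the power of two with $1/(4\sqrt N)<\alpha\le1/(2\sqrt N)$.

Given $f$, compute $Qf$ to within $\alpha/24$ in each entry. Move each computed entry toward zero by $\alpha/24$, stopping at zero. The result $q$ satisfies

$$|q_j|\le|(Qf)_j|,\qquad |q_j-(Qf)_j|\le\alpha/12 .$$

If $|q_j|<\alpha/12$, set $g_j=0$. Otherwise let $2^\ell\le|q_j|<2^{\ell+1}$, and set

$$
g_j=\operatorname{sign}(q_j)\cdot\begin{cases}2^{\ell+1}&\text{with probability }2^{-\ell}|q_j|-1,\\ 2^\ell&\text{otherwise.}\end{cases}
$$

This last rounding is unbiased, and $|g_j|\le2|(Qf)_j|$. So (5) holds, and $\sigma=\alpha/8>1/(32\sqrt N)$.

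**Corollary 7.** *With this solver, the algorithm of Theorem 6 solves (LP) and (LD), or certifies that one of them is infeasible. In expectation it solves three Newton systems per iteration and $O(\sqrt nL)$ in total, and it can be implemented with $O(n^3L)$ arithmetic operations.*

*Every entry of an iterate is a power of two. Every entry of a right hand side $f$ or a direction $g$ is zero or a signed power of two, taken from a set of $O(\log N)$ values.*

**Proof.** The nonzero entries of $g$ lie between $\alpha/16$ and $1$ in absolute value, and $f$ is $\alpha e$ or $|g|/2$. Only the operation count remains to be shown.

Written with the unknowns $(d_y,d_x,d_z)$, system (2) has order $m+2N$. Changing one exponent changes one row of its matrix, which stays nonsingular by Lemma 1 and the rank of $A$. As in [8], maintain the inverse by rank-one updates. A change of exponent and a solver call then cost $O(n^2)$ operations each. An iteration changes $O(\sqrt n)$ exponents in expectation, so its expected cost is $O(n^{2.5})$. The initial inverses and the eliminations cost $O(n^3)$ per round. Q.E.D.

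The inverse in this proof is a function of $u^k$ and the data. It is stored only to save work, and it generally needs high precision. We therefore claim no improvement in the bit complexity of linear programming. The result is that the state of the method is just $N$ integers of $O(\log L)$ bits each.

This also gives a strong form of the error correction that Xu and Ye ask of a robust algorithm. Errors of size $\alpha/24$ in the entries of $Qf$ do not accumulate, even if they are chosen adversarially. Corollary 5 holds from every starting point, so the method also recovers from a corruption of its exponents.

We do not know whether a deterministic algorithm can have the same state and solve only $O(\sqrt nL)$ Newton systems, a bounded number of them per iteration.
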